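# Optimal Posterior Contraction of Semi-Supervised Regression on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian semi-supervised regression (SSR), a graph Laplacian defines a Matérn prior and a few noisy labels define the likelihood. We ask how far $J$ well-placed labels can make the posterior contract, with no assumption on the graph. No $J$ linear measurements can bring the posterior variance below the sum of the prior eigenvalues beyond the $J$ largest. We prove that exactly $J$ labels reach this bound, up to a factor independent of the graph and of $J$, plus $1+\delta$ times the noise variance per vertex. One random design serves all hyperparameters and noise levels, and suitable labels can be found in randomized polynomial time. The noise term is a sharp computational threshold: for every regularity $\alpha>1$, competing with the best labeled set becomes NP-hard when $1+\delta$ is replaced by $1-\delta$.

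## 1. Introduction

Semi-supervised learning rests on the hope that the geometry of unlabeled data can stand in for most labels. Bertozzi, Hosseini, Li, Miller and Stuart [1] gave this hope a Bayesian form. They showed that the SSR posterior contracts when the graph is a small perturbation of $K$ disconnected clusters and each cluster contains a label. Their constants grow with the number of vertices, and they name large graphs and a theory of active learning as directions for further work.

We show that the economy of one label per cluster has a counterpart on every graph. Up to constants, one label removes one mode of prior uncertainty, and no spare labels are needed.

### 1.1. Relevant Literature

Contraction rates for Laplacian priors on large graphs are known under a Weyl-type law for the spectrum [12] or a manifold hypothesis [20]. These results let the number of labels grow.

Active learning with Gaussian fields goes back to [22], and the posterior variance was proposed as a criterion in [10]. For regularity $\alpha=1$ it is supermodular, which gives guarantees for greedy selection [7, 17, 18]. These guarantees concern the reduction in variance, or need extra labels. They use the signs of the prior precision matrix, which are lost when $\alpha>1$. This is the range that [1] recommends for large data sets.

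With noiseless labels, the criterion is the trace error of a Nyström approximation. For a general covariance, $J$ columns come within a factor $J+1$ of the best rank-$J$ error, and this is sharp [5]. A constant factor requires proportional oversampling [8]; see [6] for randomized least squares. To our knowledge, these were the best bounds for Matérn priors with $\alpha>1$ on arbitrary graphs.

Our proof draws on spectral partitioning. Higher-order Cheeger inequalities [15, 16] necessarily lose a factor that grows with the number of sets, so we cannot use them directly. We borrow the geometry of the spectral embedding from [15], and the idea of decomposing into inner expanders from [13, 19]. We also use diagonally dominant subsets as in [14], and partition-constrained determinantal sampling [2, 3].

### 1.2. Problem Setup

Let $L$ be the Laplacian of a weighted graph on $Z=\{1,\dots,N\}$, with eigenvalues $0=\sigma_1\le\dots\le\sigma_N$. The $M$ rows of the unknown $U\in\mathbb R^{M\times N}$ have independent centered Gaussian priors with covariance
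$$C=\tau^{2\alpha}(L+\tau^2I)^{-\alpha},\qquad \alpha,\tau>0. \tag{1.1}$$
The columns of a ground truth $U^\dagger$ indexed by $S\subseteq Z$ are observed with independent $\mathcal N(0,\gamma^2)$ errors. This gives data $Y$ and a posterior $\mu^Y$. Following [1], we measure contraction by
$$\mathcal I(S)=\mathbb E_{Y|U^\dagger}\,\mathbb E_{\mu^Y}\|U-U^\dagger\|_F^2 .$$

**Problem 1.1.** Given an arbitrary graph and a budget $1\le J<N$, how small can $\mathcal I(S)$ be with $|S|=J$, and can a good $S$ be found efficiently?

Let $\mathcal V(S)$ be the trace of the posterior covariance of one row. When the rows of $U^\dagger$ have bounded Cameron–Martin norm, $\mathcal I(S)$ is comparable to $M\mathcal V(S)$ (Proposition 2.1). Put
$$\mathcal V_J=\min_{|S|=J}\mathcal V(S),\qquad T_J=\sum_{j>J}\Big(\frac{\tau^2}{\tau^2+\sigma_j}\Big)^{\alpha}.$$

### 1.3. Main Contributions

The following summarizes Theorem 3.5, Corollary 3.6 and Theorem 3.7.

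**Main Theorem.** *Fix $\delta\in(0,1)$. There is a constant $\Xi$, depending only on $\delta$, such that the following hold.*

*(a) For every graph and every $J$ there is a random set $S$ of $J$ vertices such that, for all $\alpha,\tau,\gamma>0$,*
$$T_J\le \mathcal V_J\le\mathbb E\,\mathcal V(S)\le \Xi^{1+\alpha}\,T_J+(1+\delta)N\gamma^2 .$$
*Given $\alpha,\tau,\gamma$, a set obeying the upper bound can be found in randomized polynomial time.*

*(b) For every $\alpha>1$ and every constant $\Xi'\ge1$, it is NP-hard to find $J$ vertices with*
$$\mathcal V(S)\le\Xi'\,\mathcal V_J+(1-\delta)N\gamma^2 .$$

The theorem has three implications.

- If $N\gamma^2\le T_J$, the spectrum alone determines the optimal contraction up to a constant. Labels are then as informative as arbitrary linear measurements, and label selection has a constant-factor approximation algorithm.
- Labels can be collected before the hyperparameters are chosen.
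- In general, efficient algorithms can match the optimum up to a constant factor and the variance $\gamma^2$ of one label per vertex. No smaller multiple of $\gamma^2$ suffices, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section 2 describes the model. Section 3 proves the main results from lemmata whose proofs are in Appendix A. Section 4 examines sharpness, and Section 5 concludes. Appendix B states the results we quote.

## 2. Bayesian Formulation Of SSR

We write $|\cdot|$ for the Euclidean norm or cardinality, and $\|\cdot\|$ for the operator norm. The letter $c$ denotes absolute constants that may change from line to line.

### 2.1. The Prior

Let $W$ be a symmetric nonnegative weight matrix whose degree matrix $D$ is invertible. Let $L=D^{-p}(D-W)D^{-p}$ with $p\in\mathbb R$. We use only that
$$L\succeq0,\qquad L_{vv'}\le0\ \ (v\ne v'),\qquad Lh=0\ \text{ for the positive vector } h=D^p\mathbf 1. \tag{2.1}$$
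For $b>0$, let $n(b)=\#\{j:\sigma_j<b\}$, and let $Q_b$ be the orthogonal projection onto the corresponding eigenvectors. For nonempty $V\subseteq Z$, put $\chi_V=h\mathbf 1_V/|h\mathbf 1_V|$, with entrywise products. Disjoint nonempty sets $V_1,\dots,V_K$ are called *cells*, and we write $\chi_k=\chi_{V_k}$.

We allow any prior covariance $C=f(L)$ with $f:[0,\infty)\to(0,\infty)$ nonincreasing, and set $T_J=\sum_{j>J}f(\sigma_j)$. This covers (1.1) as well as heat kernels.

### 2.2. The Likelihood And The Posterior

Let $B$ be the diagonal indicator matrix of $S$. The likelihood adds $\gamma^{-2}B$ to the precision of each row, so
$$C^*=(C^{-1}+\gamma^{-2}B)^{-1},\qquad \mathcal V(S)=\operatorname{Tr}C^*.$$
Write $\|U^\dagger\|_C^2=\sum_i\langle u_i^\dagger,C^{-1}u_i^\dagger\rangle$, where the $u_i^\dagger$ are the rows of $U^\dagger$.

**Proposition 2.1.** *Let $|S|=J$.*

1. $M\mathcal V(S)\le\mathcal I(S)\le(2M+\|U^\dagger\|_C^2)\,\mathcal V(S)$.
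2. $\mathcal V(S)\ge T_J$. *The same bound holds for any $J$ linear measurements.*
3. *If the columns of $R\in\mathbb R^{N\times N}$ vanish outside $S$, then* $\mathcal V(S)\le\|(I-R)C^{1/2}\|_F^2+\gamma^2\|R\|_F^2$.

*Proof.* The bias–variance decomposition of [1, Section 3] is
$$\mathcal I=M\operatorname{Tr}C^*+M\gamma^{-2}\operatorname{Tr}(C^*BC^*)+\sum_i|C^*C^{-1}u_i^\dagger|^2 .$$
Since $C^*=\gamma^{-2}C^*BC^*+C^*C^{-1}C^*$, both $\gamma^{-2}\operatorname{Tr}(C^*BC^*)$ and $\|C^*C^{-1/2}\|^2$ are at most $\operatorname{Tr}C^*$. This gives 1. Part 2 follows from Weyl's inequalities, because $C-C^*$ has rank at most $J$. The two sides of 3 are the Bayes risks of the posterior mean and of the linear estimator $R$. ∎

## 3. Optimal Contraction Of Bayesian SSR

We first recover the modes below a fixed frequency and count the labels used. We then choose the frequency so that the count is at most $J$. Finally we prove hardness.

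### 3.1. A Fixed Frequency

**Proposition 3.1.** *For each $\beta\in(0,1/4]$ there are $\omega\in(0,1)$ and an integer $\Xi_1\ge1$ with the following property. Let $0<\mu\le b$, and put*
$$r=n(b)-n(\omega b),\qquad s=n(b)-n(\mu).$$
*Let $d\ge0$ be an integer with $d=0$ or $d+\Xi_1r\le\beta^2s$. Then there is a random matrix $R$ with at most $n(b)+\Xi_1r-d$ nonzero columns such that, for every $f$,*
$$\mathbb E\|(I-R)C^{1/2}\|_F^2\le c\Big(\sum_{j>n(b)}f(\sigma_j)+d\,f(\mu/16)\Big), \tag{3.1}$$
$$\mathbb E\|R\|_F^2\le(1+c\beta)N+\Xi_1r. \tag{3.2}$$

Thus extra labels are needed only for the $r$ eigenvalues just below $b$. We can also give back $d$ labels and lose only $d$ directions, none of low frequency, with almost no increase in noise. This exchange is what makes an exact budget possible.

#### 3.1.1. Proof of Proposition 3.1

We need three lemmata. The first finds cells, the second finds cells that can go unlabeled, and the third places one label in each remaining cell.

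**Lemma 3.2.** *For each $\eta\in(0,1/8)$ there are $\omega\in(0,1)$ and an integer $\Xi_0\ge2$ with the following property. For every $b>0$ there are $K$ cells such that*
$$0\le n(b)-K\le\Xi_0\big(n(b)-n(\omega b)\big)$$
*and $|(I-Q_b)w|^2\le4\eta|w|^2$ for all $w\in\operatorname{span}\{\chi_k\}$.*

**Lemma 3.3.** *Given $K$ cells and $\mu>0$, there is a set $\mathcal D$ of at least $(K-n(\mu))/8$ indices such that $|Q_{\mu/16}w|^2\le\frac{15}{16}|w|^2$ for all $w\in\operatorname{span}\{\chi_k:k\in\mathcal D\}$.*

Let $\Delta_k$ be the orthogonal projection onto the vectors supported in $V_k$ and orthogonal to $\chi_k$. Put $\Delta=\sum_k\Delta_k$. We write $\Psi_S$ for the rows of a matrix $\Psi$ indexed by $S$.

**Lemma 3.4.** *Given $K$ cells, let $\Psi=[\psi_1,\dots,\psi_K]$ satisfy*
$$\langle\psi_k,\chi_l\rangle=\delta_{kl},\qquad \|\Psi\|\le6,\qquad \|\Delta\Psi\|\le\beta\le1/4 .$$
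*Draw a set $S$ consisting of one vertex from each cell, with probability proportional to $\det(\Psi_S)^2$. Let $R_1u$ be the element of $F=\operatorname{ran}\Psi$ that agrees with $u$ on $S$. Then*
$$\mathbb E|u-R_1u|^2\le c\operatorname{dist}(u,F)^2\quad\text{for all }u, \tag{3.3}$$
$$\big(\mathbb E\|R_1\|_F^2\big)^{1/2}\le\frac1{1-\beta}\Big(\sum_k|V_k|\,|\psi_k|^2\Big)^{1/2}+12\beta\sqrt N. \tag{3.4}$$

*Step 1: omitting cells.* Apply Lemma 3.2 with $\eta=\beta^2/128$, and put $q=n(b)-K\le\Xi_0r$. Let $\Xi_1=\Xi_0\Xi_2$, with $\Xi_2$ from Theorem B.2.

If $d=0$, let $O=\emptyset$. Otherwise $K-n(\mu)=s-q\ge s/2$, so Lemma 3.3 gives $|\mathcal D|\ge s/16\ge d$. Let $O$ be a uniformly random $d$-subset of $\mathcal D$. In both cases, each index lies in $O$ with probability at most $16\beta^2$.

Let $\Pi$ and $\Pi_O$ project onto the span of all the $\chi_k$ and of those with $k\in O$, respectively. Write $Q=Q_b$ and $Q'=Q_{\mu/16}$, and define
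$$E=\{u\in\operatorname{ran}Q:\ \Pi_Ou=\Pi_OQ'u\},\qquad F=E\cap\operatorname{ran}(Q\Pi).$$
Then $E$ contains $\operatorname{ran}Q'$ and has codimension at most $d$ in $\operatorname{ran}Q$. Since $Q\Pi$ has rank $K$, we have $\dim F\ge K-d$ and $\dim E-\dim F\le q$.

Let $u=Qw\in F$ with $w\in\operatorname{ran}\Pi$. Then
$$|\Pi u||w|\ge\langle u,w\rangle=|u|^2\ge\sqrt{1-4\eta}\,|u||w|.$$
Together with Lemma 3.3, this gives
$$|(I-\Pi)u|^2\le4\eta|u|^2,\qquad|\Pi_Ou|^2\le\tfrac{15}{16}|u|^2,\qquad|(\Pi-\Pi_O)u|^2\ge\tfrac1{32}|u|^2 .$$
Hence $F$ has a basis $(\psi_k)_{k\notin O}$ with $(\Pi-\Pi_O)\psi_k=\chi_k$. Its matrix satisfies $\|\Psi\|^2\le32$ and $\|(I-\Pi)\Psi\|\le\beta$. Lemma 3.4 therefore applies to the $K-d$ remaining cells and gives $R_1$.

*Step 2: the effect on noise.* Insert $\psi_k=\chi_k+\Pi_O\psi_k+(I-\Pi)\psi_k$ into the right side of $\Pi_O\psi_k=\Pi_OQ'\psi_k$. Since $\|\Pi_OQ'\Pi_O\|\le15/16$,
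$$|\Pi_O\psi_k|\le16\big(|\Pi_OQ'\chi_k|+\beta\big).$$
Moreover, $\mathbb E|\Pi_OQ'\chi_k|^2\le16\beta^2$ and $|\psi_k|^2\le1+|\Pi_O\psi_k|^2+\beta^2$. Thus
$$\mathbb E\sum_{k\notin O}|V_k||\psi_k|^2\le(1+c\beta^2)N,$$
and (3.4) gives $\mathbb E\|R_1\|_F^2\le(1+c\beta)N$.

*Step 3: the remaining directions.* The space $F'=(I-R_1)E$ has dimension at most $q$. Given $O$ and $R_1$, let $R_2$ be the random matrix of Theorem B.2 for $F'$, and define $R$ by
$$I-R=(I-R_2)(I-R_1).$$
It has at most $K-d+\Xi_2q\le n(b)+\Xi_1r-d$ nonzero columns.

Write $u=e+z$ with $e\in E$ and $z\perp E$. Then $\operatorname{dist}((I-R_1)u,F')\le|(I-R_1)z|$. Theorem B.2 and (3.3) give
$$\mathbb E\big[\,|u-Ru|^2\mid O\,\big]\le c\operatorname{dist}(u,E)^2 .$$
Sum this over the columns of $C^{1/2}$. The space $E^\perp$ is the orthogonal sum of $\ker Q$ and a subspace of $\ker Q'$ of dimension at most $d$. This proves (3.1).

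Finally, let $P'$ be the orthogonal projection onto $F'$. Then
$$R=\big[P'+(I-P')R_1\big]+(R_2-P')(I-R_1).$$
The bracket has squared Frobenius norm at most $q+\|R_1\|_F^2$. The last term has expected squared norm at most $\beta^2\,\mathbb E\|I-R_1\|_F^2\le c\beta^2N$. Minkowski's inequality and $q\le\min\{N,\Xi_1r\}$ give (3.2). ∎

### 3.2. An Exact Budget

In running-time statements, $\delta$ is fixed, and real arithmetic and eigendecompositions are treated as exact.

**Theorem 3.5.** *For each $\delta\in(0,1)$ there is $\Xi\ge1$ with the following property. For every graph and $1\le J<N$ there is a random $J$-subset $S$, whose law depends only on the graph, $p$, $J$ and $\delta$, such that for all nonincreasing $f>0$ and all $\gamma>0$,*
$$\sum_{j>J}f(\sigma_j)\le\mathbb E\,\mathcal V(S)\le\Xi\sum_{j>J}f(\sigma_j/\Xi)+(1+\delta)N\gamma^2. \tag{3.5}$$
*This law can be sampled within total variation $\zeta$ in time polynomial in $N$ and $1/\zeta$.*

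The proof compares the numbers of eigenvalues on the two sides of $\sigma_{J+1}$. If many lie just below, we can give back all excess labels. If few do, we can afford to lower the frequency to a sparse part of the spectrum.

#### 3.2.1. Proof of Theorem 3.5

The lower bound is Proposition 2.1(2). Fix $\beta$ small in terms of $\delta$, and put $\sigma=\sigma_{J+1}$.

If $\sigma=0$, the graph has more than $J$ components. Apply Lemma 3.4 to $J$ of them with $\psi_k=\chi_k$. These are null vectors of $L$, so Proposition 2.1(3) gives (3.5).

Now let $\sigma>0$. Take $\omega,\Xi_1$ from Proposition 3.1, and set
$$\Lambda=\lceil(1+2\Xi_1)/\beta^2\rceil+\Xi_1,\qquad b_0=2\sigma/\omega,\qquad\mu=\omega^\Lambda\sigma,$$
$$x=n(b_0)-J\ge1,\qquad s_0=n(b_0)-n(\mu).$$
We choose $b$ in two ways. In both, we take $d=\max\{0,\,n(b)+\Xi_1r-J\}$, so that $R$ has at most $J$ nonzero columns.

*Case 1 ($s_0\ge\Lambda x$).* Take $b=b_0$. Then $r=n(b_0)-n(2\sigma)\le x$ and $s=s_0$. Hence
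$$d+\Xi_1r\le(1+2\Xi_1)x\le\beta^2s,\qquad d\le\Lambda x .$$

*Case 2 ($s_0<\Lambda x$).* The intervals $[\omega^{i+1}\sigma,\omega^i\sigma)$ with $0\le i<\Lambda$ partition $[\mu,\sigma)$. So some $b=\omega^i\sigma$ has $\Lambda r\le n(\sigma)-n(\mu)$. Since $n(b)\le n(\sigma)\le J$, we have $d\le\Xi_1r$. If $d>0$, then $n(\sigma)-n(b)<\Xi_1r$, and therefore
$$s\ge(\Lambda-\Xi_1)r\ge(d+\Xi_1r)/\beta^2 .$$
Both $d$ and $J-n(b)$ are at most $s_0<\Lambda x$.

In both cases Proposition 3.1 applies, and $\Xi_1r\le\beta^2N$. Pad the set of nonzero columns of $R$ to a set $S$ of size $J$. By Proposition 2.1(3),
$$\mathbb E\,\mathcal V(S)\le c\big(T_J+2\Lambda x\,f(\mu/16)\big)+(1+c\beta)N\gamma^2 .$$
If $\Xi\ge32\,\omega^{-\Lambda-1}$, each of the $x$ indices $J<j\le n(b_0)$ has $\sigma_j/\Xi\le\mu/16$. Thus $xf(\mu/16)\le\sum_{j>J}f(\sigma_j/\Xi)$, and (3.5) follows on enlarging $\Xi$.

*Running time.* The proofs of Lemmata 3.2 and 3.3 are polynomial-time algorithms, and so is Theorem B.2. It remains to sample the law in Lemma 3.4. Its normalizing constant is at least $1$ by (A.4), and $\|\Psi\|\le6$. Rounding $\Psi$ to polynomially many bits therefore changes the law by at most $\zeta/2$.

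The total weight of the sets extending a partial choice is a sum of principal minors of $\Psi\Psi^T$ over the bases of a partition matroid. Theorem B.3 approximates this sum. We can therefore choose the vertices one at a time, as in [9]. ∎

Only the running time depends on Theorem B.3. Without it, one can sample determinantally among all $K$-subsets of $\bigcup_kV_k$ and reject until each cell is hit. By Cauchy–Binet, the expected number of trials is at most $\det(I+\Psi^T\Delta\Psi)\le(1+\beta^2)^J$.

**Corollary 3.6.** *Part (a) of the Main Theorem holds. Moreover, consider any sequence of graphs, budgets and priors (1.1) with $\alpha$ bounded, $\|U^\dagger\|_C^2=O(M)$ and $N\gamma^2\to0$. Labeled sets with $\mathcal I(S)/M\to0$ exist if and only if $T_J\to0$.*

*Proof.* For (1.1) we have $f(\sigma/\Xi)\le\Xi^\alpha f(\sigma)$. For the algorithm, use Theorem 3.5 with $\delta/3$ and $\zeta=\delta/8$. By Markov's inequality, each draw is within a factor $1+\delta/3$ of the bound with probability at least $\delta/8$. Keep the best of $O(1/\delta)$ draws, and enlarge $\Xi$. The last assertion follows from Proposition 2.1(1). ∎

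### 3.3. Below The Noise Level

**Theorem 3.7.** *Fix $\alpha>1$, $\Xi'\ge1$ and $\delta\in(0,1)$, and use the prior (1.1) with $p=0$. Given a graph, $J$, $\tau^2$ and $\gamma^2$, it is NP-hard to find $S$ with $|S|=J$ and*
$$\mathcal V(S)\le\Xi'\,\mathcal V_J+(1-\delta)N\gamma^2. \tag{3.6}$$

When $\alpha>1$, a vertex placed between large clusters measures an average of their values. A long chain of such labels can average out the noise without using a spare label. Finding such a chain is a longest path problem.

#### 3.3.1. Proof of Theorem 3.7

We use (3.6) to approximate the longest path in a graph $H$ within a constant factor; see Theorem B.4. After subdividing edges, we may assume that $H$ is bipartite, with vertices $1,\dots,k$.

Let $\ell$ be the number of edges of a longest path. We try all values of $\ell$, and may assume that $\ell$ exceeds any fixed constant. Put $\Lambda=100\,\Xi'/\delta$, and choose a power of two $\theta\le1/2$ with $\Lambda\le\theta^2\ell\le4\Lambda$.

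*Construction.* Let $m$ be a sufficiently large power of $k$, with exponent depending only on $\alpha$. Below, $o(1)$ refers to $k\to\infty$. Take unit-weight cliques $V_0,\dots,V_k$, with $|V_0|=k^3m$ and $|V_i|=m$ otherwise. Give each $v\in V_i$ the vector $\mathbf p_v=e_i\in\mathbb R^{k+1}$. For each edge $ij$ of $H$, add two *connector* vertices with vectors
$$\tfrac12(e_i+e_j)\qquad\text{and}\qquad\theta e_0+\tfrac{1-\theta}2(e_i+e_j).$$
Join each connector $v$ to every vertex of $V_i$ with weight $\mathbf p_{v,i}/|V_i|$. There are at most $k^2/2$ connectors, and $N=(1+o(1))|V_0|$. Set $J=k+1$ and $\tau^2=1/m$, and take a rational $\gamma^2\in[km^{-\alpha},2km^{-\alpha}]$.

Vectors with mean zero on every clique satisfy $\langle u,Lu\rangle\ge|u|^2$, so $\sigma_{J+1}\ge1$. Vectors that are constant on cliques and vanish on connectors show that $\sigma_J\le k^2/m$. Let $Q=Q_1$, which has rank $J$.

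Let $P$ be the $N\times J$ matrix with rows $\mathbf p_v$. The vector $LPx$ vanishes on connectors. On $V_i$ it equals $|V_i|^{-1}\sum_v\mathbf p_{v,i}(x_i-\mathbf p_v\cdot x)$, summed over connectors. Hence
$$\|P-QP\|\le\|LP\|\le k^2m^{-1/2}. \tag{3.7}$$

*A long path gives a good design.* Let $i_0,\dots,i_\ell$ be a longest path. Label one connector on each of its edges, using the second type on odd edges and the first on even edges. Also label one vertex in each of $V_{i_0}$ and $V_{i_\ell}$, and in each $V_i$ with $i\ge1$ off the path. This set $S$ has $J$ elements.

Given $y=P_Sx$, let $z_t$ be the observation on edge $t$, multiplied by $2/(1-\theta)$ for odd $t$ and by $2$ for even $t$. Then
$$\sum_{j\le t}(-1)^{j-1}z_j=x_{i_0}+(-1)^{t-1}x_{i_t}+\frac{2\theta}{1-\theta}\lceil t/2\rceil\,x_0 .$$
Taking $t=\ell$ recovers $x_0$, and smaller $t$ then recovers the remaining coordinates. Row $0$ of $P_S^{-1}$ has squared norm at most $(16\ell+2)/(\theta\ell)^2\le18/\Lambda$. All other entries have modulus at most $8$. Therefore
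$$\|PP_S^{-1}\|_F^2\le(18/\Lambda+o(1))N .$$
By (3.7), the same bound holds for the estimator $Ru=QP\,((QP)_S)^{-1}u_S$. It reproduces $\operatorname{ran}Q$, and on $\ker Q$ the prior has eigenvalues at most $m^{-\alpha}=o(\gamma^2)$. Proposition 2.1(3) gives $\mathcal V_J\le(18/\Lambda+o(1))N\gamma^2$.

*A good design gives a long path.* Now let $S$ satisfy (3.6), so that $\mathcal V(S)\le(1-\delta/2)N\gamma^2$. For $u=QPx$,
$$|u|^2\le\mathcal V(S)\langle u,(C^*)^{-1}u\rangle\le N\gamma^2(1+k^2)^\alpha|u|^2+(1-\delta/2)N|u_S|^2 .$$
The first coefficient is $O(k^{4+2\alpha}m^{1-\alpha})=o(1)$, because $\alpha>1$. Since $|Px|^2\ge m|x|^2$, (3.7) gives $\sqrt N\,|u-Px|=o(1)|Px|$. Thus, for all $x$,
$$|V_0|x_0^2\le|Px|^2\le(1-\delta/3)N|P_Sx|^2 .$$
So $P_S$ is invertible, and row $0$ of its inverse is a vector $a$ with $|a|<1$ and $\sum_{v\in S}a_v\mathbf p_v=e_0$.

Delete coordinate $0$ from the vectors $\mathbf p_v$, $v\in S$. The resulting $k+1$ vectors span $\mathbb R^k$, so $a$ is their only linear relation up to scaling. Its support is therefore a minimal dependent set. It contains no vertex of $V_0$, since it would then be a singleton and $|a|=1$. Hence
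$$1\le\theta\sum_v|a_v|\le\theta\,|\operatorname{supp}a|^{1/2}.$$
Change the sign of the coordinates on one side of $H$. The vectors in the support become multiples of $e_i-e_j$, for edges $ij$, or of $e_i$. A minimal dependent set of such vectors is a cycle in $H$ with parallel edges and an apex vertex added. It yields a path in $H$ with at least $\theta^{-2}-2\ge\ell/(4\Lambda)-2$ edges. ∎

## 4. Examples

**Weakly connected graphs.** In the setting of [1], the graph is an $O(\epsilon)$ perturbation of $K$ clusters, and $\epsilon\asymp\tau^{\max\{2,2\alpha\}}$. Then $\|U^\dagger\|_C=O(1)$ and $T_K=O(\tau^{2\alpha})$. Taking $J=K$ recovers their rate $\max\{\gamma^2,\epsilon^{\min\{1,\alpha\}}\}$. Their bound on $\mathcal V$ covers every set that meets all clusters, and its coefficient of $\gamma^2$ is at least $4N^2$. For our chosen set the coefficient is $(1+\delta)N$.

**The noise term is attained.** Take $J$ disjoint cliques of equal size, with $J_k$ labels in clique $k$. By convexity,
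$$\mathcal V(S)\ge\sum_k\Big(1+\frac{J_kJ}{N\gamma^2}\Big)^{-1}\ge\frac{N\gamma^2}{1+N\gamma^2/J},$$
while $T_J\to0$ as $\tau\to0$.

In the remaining examples $J=N-1$. We use $\mathcal V(S)\ge1/(C^{-1})_{vv}$, where $v$ is the unlabeled vertex.

**The constant must be exponential in $\alpha$.** The normalized Laplacian of a balanced complete bipartite graph has eigenvalues $0,1,\dots,1,2$. As $N\to\infty$, the lower bound tends to $f(1)$, whereas $T_J=f(2)$. The ratio tends to $2^\alpha$ as $\tau\to0$.

**The graph structure is needed.** The matrix $L=\mathbf 1\mathbf 1^T/N$ is positive semidefinite but violates (2.1). For it, $\liminf_{\tau\to0}\mathcal V_J/T_J\ge J+1$.

**Unconstrained determinantal sampling fails.** On a star with $p=0$, the determinantal process of the first $J$ eigenvectors [21] leaves a leaf unlabeled with probability $1/N$. At a leaf, $(L^\alpha)_{vv}\le1+2N^{\alpha-2}$. For this design,
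$$\liminf_{\tau\to0}\ \mathbb E\,\mathcal V(S)/T_J\ge\tfrac13N^{\min\{\alpha-1,1\}},$$
which is unbounded for every $\alpha>1$.

## 5. Conclusions

For small noise, the spectral tail of the prior characterizes the best contraction achievable with $J$ labels. This holds on every graph, uniformly in $N$ and $J$, and no cluster hypothesis is needed. For $\alpha>1$, the label noise marks the exact limit of efficient label selection.

We have not optimized $\Xi$, and the value our proof gives is very large. We also do not know whether the designs can be nested as $J$ grows, or whether the result extends to probit likelihoods.

## Appendix A. Proof of Lemmata

### A.1. The Resolvent Graph

For $b>0$ let $A=L(L+b)^{-1}=I-b(L+b)^{-1}$. By (2.1), $(L+b)^{-1}$ is entrywise nonnegative. So $A$ has nonpositive off-diagonal entries, $Ah=0$ and $0\preceq A\preceq I$. It has exactly $n(b)$ eigenvalues below $1/2$.

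Put $\operatorname{vol}(v)=h_v^2$, and $a(v,v')=-A_{vv'}h_vh_{v'}$ for $v\ne v'$. Extend both additively to sets. Then $\sum_{v'\neq v}a(v,v')\le\operatorname{vol}(v)$, and
$$\langle u,Au\rangle=\frac12\sum_{v\ne v'}a(v,v')\Big(\frac{u_v}{h_v}-\frac{u_{v'}}{h_{v'}}\Big)^2. \tag{A.1}$$
Let $\varphi(V)=a(V,Z\setminus V)/\operatorname{vol}(V)$. For any cells, (A.1) and $(x-y)^2\le2x^2+2y^2$ give
$$\langle w,Aw\rangle\le2\max_k\varphi(V_k)\,|w|^2,\qquad w\in\operatorname{span}\{\chi_k\}. \tag{A.2}$$

### A.2. Proof of Lemma 3.2

Write $n=n(b)$ and $r=n-n(\omega b)$. Put
$$\kappa=\eta/40,\qquad \omega'=12\omega/\kappa^2,\qquad\rho=8\omega'+2/\Xi_0,$$
and choose $\omega$ and $\Xi_0$ so that $16\sqrt\rho\le\eta/2$.

Give a set the score $\nu(V)=\eta-\varphi(V)$. Starting from the empty family, we maintain disjoint sets with nonnegative scores. By (A.2) and $A\succeq\frac12(I-Q_b)$, their span satisfies the inequality in the lemma. In particular, there are at most $n$ sets, and the total score is at most $\eta N$.

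Call a member *firm* if $\nu(V)\ge\eta/20$. Let $K$ be the number of firm members, and let $q=n-K$. If $q\le\Xi_0r$, we output the firm members. Otherwise we increase the total score by one of two moves.

*Move 1: splitting.* Suppose a firm $V$ has a partition $X\cup X'$ with $\operatorname{vol}X\le\operatorname{vol}X'$ and $a(X,X')<\kappa\operatorname{vol}X$. With $t=\operatorname{vol}X/\operatorname{vol}V\le1/2$,
$$t\,\nu(X)+(1-t)\,\nu(X')=\nu(V)-\frac{2a(X,X')}{\operatorname{vol}V}>(1-t)\,\nu(V).$$
Replacing $V$ by those of $X,X'$ that have nonnegative score therefore increases the total.

By Theorem B.1, we can find such a partition whenever the weights $a$ inside $V$ have spectral gap below $\kappa^2/2$ with respect to $\operatorname{vol}$. So suppose that no firm set has such a small gap.

*Move 2: finding new sets.* Let $\Omega$ be the complement of the firm sets, and let $A_\Omega$ be the corresponding principal submatrix. Put $\ell=q-r$. Then $\ell\ge q/2>0$ and $r/\ell\le2/\Xi_0$.

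The vectors $u\in\operatorname{ran}Q_{\omega b}$ orthogonal to $\chi_V$ for every firm $V$ form a space of dimension at least $\ell$. They satisfy $\langle u,Au\rangle\le\omega|u|^2$, so the spectral gaps give $|u\mathbf 1_{Z\setminus\Omega}|^2\le2\omega\kappa^{-2}|u|^2$. Hence $u'=u\mathbf 1_\Omega$ satisfies
$$|u'|^2\ge|u|^2/2,\qquad\langle u',Au'\rangle\le6\omega\kappa^{-2}|u|^2 .$$
Thus $A_\Omega$ has at least $\ell$ eigenvalues that are at most $\omega'$.

It also has at most $q=\ell+r$ eigenvalues below $1/4$. Otherwise, by (A.2), their eigenvectors and the firm $\chi_V$ would span a space of dimension greater than $n$ on which $\langle u,Au\rangle<|u|^2/2$.

Let $x_v\in\mathbb R^\ell$, $v\in\Omega$, be the rows of the matrix of the first $\ell$ orthonormal eigenvectors of $A_\Omega$. Then $P_{vv'}=\langle x_v,x_{v'}\rangle$ is a projection. Let $\theta_{vv'}$ be the angle between $x_v$ and $x_{v'}$, assigning arbitrary directions to zero vectors.

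We show that $P$ is concentrated on small angles. The map $\Phi(x)=x\otimes x/|x|$, with $\Phi(0)=0$, is positively homogeneous. For vectors at angle $\theta$,
$$|\Phi(x)-\Phi(y)|^2=(|x|-|y|)^2+2|x||y|(1-\cos^2\theta)\le2|x-y|^2 .$$
The Gram matrix of the $\Phi(x_v)$ is $\Sigma_{vv'}=P_{vv'}\cos\theta_{vv'}$. Applying (A.1) coordinatewise, with zero values outside $\Omega$, gives
$$\operatorname{Tr}(A_\Omega\Sigma)\le2\operatorname{Tr}(A_\Omega P)\le2\omega'\ell .$$
Also $\Sigma\preceq I$, because $I-\Sigma$ is the entrywise product of $I-P$ and the positive semidefinite matrix of cosines. Finally, $I-P\preceq4A_\Omega+P'$ for a projection $P'$ of rank at most $r$. Therefore
$$\sum_{v,v'}P_{vv'}^2(1-\cos\theta_{vv'})=\operatorname{Tr}\big(\Sigma(I-P)\big)\le8\omega'\ell+r\le\rho\ell. \tag{A.3}$$

Let $\mathcal C_v=\{v':\theta_{vv'}<\pi/8\}$. Call $v$ *typical* if $P_{vv}>0$ and $\sum_{v'\notin\mathcal C_v}P_{vv'}^2\le28\rho P_{vv}$. Since $1-\cos(\pi/8)>1/14$, (A.3) shows that typical vertices carry at least half of $\sum_vP_{vv}=\ell$.

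Choose a maximal set of typical vertices with pairwise angles at least $\pi/4$. Their cones $\mathcal C_v$ are disjoint. Because $\sum_vx_vx_v^T=I$, the vertices within angle $\pi/4$ of any direction have $\sum P_{vv}\le2$. So at least $\ell/4\ge q/8$ vertices are chosen.

For each chosen $v$, let $g$ be the restriction of the unit vector $Pe_v/\sqrt{P_{vv}}$ to $\mathcal C_v$. Then
$$g\ge0,\qquad |g|^2\ge1/2,\qquad\langle g,Ag\rangle\le2\omega'+56\rho\le57\rho .$$
Theorem B.1, applied to $g/h$, gives a subset of $\mathcal C_v$ with $\varphi\le16\sqrt\rho\le\eta/2$. Replace the non-firm members, of which there are at most $q$, by these subsets. The total score rises by at least $\eta q/16-\eta q/20\ge\eta/80$.

Move 2 therefore occurs at most $80N$ times. Move 1 decreases $\sum_V(2|V|-1)$, so it occurs at most $2N$ times in a row. The procedure stops after $O(N^2)$ moves. ∎

### A.3. Proof of Lemma 3.3

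Use Section A.1 with $b=\mu$. By (A.2), at most $n(\mu)$ cells have $\varphi<1/4$. Keep the other $t\ge K-n(\mu)$ cells. For $k\ne l$ put $p_{kl}=a(V_k,V_l)/a(V_k,Z\setminus V_k)$, so that $\sum_lp_{kl}\le1$.

Color these indices one at a time with four colors, each time adding as little as possible to the sum of $p_{kl}$ over ordered pairs of equal color. The final sum is at most $t/4$. So at least $t/2$ indices $k$ have $\sum_lp_{kl}\le1/2$ within their own color. Let $\mathcal D$ consist of those with the most common color. Then $|\mathcal D|\ge t/8$.

For $w=\sum_{k\in\mathcal D}x_kh\mathbf 1_{V_k}$,
$$\langle w,Aw\rangle=\sum_kx_k^2\,a(V_k,Z\setminus V_k)-\sum_{k\ne l}x_kx_l\,a(V_k,V_l)\ge\frac12\sum_kx_k^2\,a(V_k,Z\setminus V_k)\ge\frac{|w|^2}8 .$$
Since $A\preceq\frac1{16}I+(I-Q_{\mu/16})$, the lemma follows. ∎

### A.4. Proof of Lemma 3.4

Let $\mathbb E_0$ refer to independent vertices $v_k\in V_k$ with laws $\chi_k(v)^2$. The variables
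$$\xi_k(u)=\frac{u(v_k)}{\chi_k(v_k)}-\langle u,\chi_k\rangle$$
are centered, and $\mathbb E_0\,\xi_k(u)^2=|\Delta_ku|^2$. Put $\Gamma_{kl}=\xi_k(\psi_l)$. The law in the lemma has density $\det(I+\Gamma)^2/\mathcal Z$ with respect to this product law.

The rows of $\Gamma$ are independent and centered. Minors that use different sets of rows are therefore orthogonal. Expanding in principal minors $\det\Gamma_T$, $T\subseteq\{1,\dots,K\}$, gives
$$\mathcal Z=\sum_S\det(\Psi_S)^2=\sum_T\mathbb E_0(\det\Gamma_T)^2\ge1. \tag{A.4}$$

Write $R_1=\Psi\Theta$. Let $w$ be orthogonal to every $\chi_k$, and put $y_k=\xi_k(w)$. Then $\Theta w=(I+\Gamma)^{-1}y$. Let $\mathcal Y_k$ be the second moment, under $\mathbb E_0$, of the determinant of $I+\Gamma$ with column $k$ replaced by $y$. Cramer's rule gives $\mathbb E(\Theta w)_k^2\le\mathcal Y_k/\mathcal Z$.

Let $z_T=\operatorname{adj}(\Gamma_T)\,y_T$, extended by zero outside $T$. The same orthogonal expansion gives
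$$\mathcal Y_k=\sum_{T\ni k}\mathbb E_0(z_T)_k^2,\qquad\mathcal Y:=\sum_k\mathcal Y_k=\sum_T\mathbb E_0|z_T|^2 .$$
For $k\notin T$, the formula for a bordered determinant reads
$$(z_{T\cup\{k\}})_k=y_k\det\Gamma_T-\sum_{l\in T}\Gamma_{kl}(z_T)_l=\xi_k\big(w\det\Gamma_T-\Psi z_T\big).$$
The argument of $\xi_k$ is independent of $v_k$. Hence
$$\mathcal Y_k\le\sum_T\mathbb E_0\big|\Delta_k(w\det\Gamma_T-\Psi z_T)\big|^2 .$$
For any set $\mathcal K$ of indices, Minkowski's inequality and $\|\Delta\Psi\|\le\beta$ now give
$$\Big(\sum_{k\in\mathcal K}\mathcal Y_k\Big)^{1/2}\le\Big(\mathcal Z\sum_{k\in\mathcal K}|\Delta_kw|^2\Big)^{1/2}+\beta\,\mathcal Y^{1/2}.$$
Take $\mathcal K$ to be all indices, and then all indices except $l$. This yields
$$\mathbb E|\Theta w|^2\le\frac{|w|^2}{(1-\beta)^2},\qquad\mathbb E\sum_{k\ne l}(\Theta w)_k^2\le4\beta^2|w|^2\ \ \text{ if }w\in\operatorname{ran}\Delta_l. \tag{A.5}$$

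Given $u$, let $w=u-\sum_k\langle u,\chi_k\rangle\psi_k$. The map $u\mapsto w$ vanishes on $F$ and has norm at most $7$, so $|w|\le7\operatorname{dist}(u,F)$. Since $u-R_1u=w-\Psi\Theta w$, (3.3) follows from (A.5).

For (3.4), write $\Theta=\Theta_0+\Theta_1$, where row $k$ of $\Theta_0$ is $\chi_k^T+e_k^T\Theta\Delta_k$. These rows have disjoint supports, so (A.5) gives
$$\mathbb E\|\Psi\Theta_0\|_F^2\le(1-\beta)^{-2}\sum_k|V_k||\psi_k|^2 .$$
We bound $\Theta_1$ on an orthonormal basis. It vanishes on vectors supported outside the cells. For a unit vector $w\in\operatorname{ran}\Delta_l$, (A.5) gives $\mathbb E|\Theta_1w|^2\le4\beta^2$. From $\Theta\psi_l=e_l$ we get $\Theta_1\chi_l=-\Theta\Delta\psi_l$, which obeys the same bound. Thus $\mathbb E\|\Theta_1\|_F^2\le4\beta^2N$, and (3.4) follows from $\|\Psi\|\le6$. ∎

## Appendix B. Summary of Results from the Literature

**Theorem B.1 (Cheeger rounding; see [4] and [16, Section 2]).** *Let $a$ be symmetric nonnegative weights on a finite set, with positive masses $\operatorname{vol}(v)\ge\sum_{v'}a(v,v')$. For $g\ne0$ put*
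$$\lambda=\frac{\frac12\sum_{v,v'} a(v,v')(g_v-g_{v'})^2}{\sum_v\operatorname{vol}(v)g_v^2}.$$
*If $g\ge0$, some nonempty level set $X\subseteq\operatorname{supp}g$ has $a(X,X^c)\le\sqrt{2\lambda}\operatorname{vol}X$. If $g$ has mean zero with respect to $\operatorname{vol}$, some nonempty proper level set has $a(X,X^c)\le\sqrt{2\lambda}\min\{\operatorname{vol}X,\operatorname{vol}X^c\}$.*

**Theorem B.2 (Dolbeault and Chkifa [6, Theorem 1.1, estimate (1)]).** *For each $\beta>0$ there is an integer $\Xi_2\ge1$ with the following property. For every subspace $F'\subseteq\mathbb R^N$, one can draw in expected polynomial time a weighted least-squares map $R_2:\mathbb R^N\to F'$ that reads at most $\Xi_2\dim F'$ coordinates and satisfies*
$$\mathbb E|u-R_2u|^2\le(1+\beta^2)\operatorname{dist}(u,F')^2\quad\text{for all }u.$$

By Pythagoras' theorem, $\mathbb E|(R_2-P')u|^2\le\beta^2|u|^2$, where $P'$ is the orthogonal projection onto $F'$.

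**Theorem B.3 (Chen and Liu [3, Corollary C.13]).** *Given a rational positive semidefinite matrix and an independence oracle for a matroid on its index set, the sum of the principal minors over all bases has a fully polynomial randomized approximation scheme.*

**Theorem B.4 (Karger, Motwani and Ramkumar [11]).** *Approximating the longest path in an undirected graph within any constant factor is NP-hard.*
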